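# Two Inputs Are Not Enough: How Far Polynomial Martingale Refutation of Differential Privacy Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** SuperDP refutes $\epsilon$-differential privacy ($\epsilon$-DP) by comparing the expected values of a non-negative polynomial on two similar inputs. We show that using only two inputs causes a loss that no increase in degree recovers. For all $d\ge2$ and $0<\epsilon'<d\epsilon$, we construct a loop-free polynomial program with $d$ outputs on which no polynomial of any degree refutes $\epsilon$-DP from two inputs. Yet quadratic polynomials on many inputs refute $\epsilon'$-DP, using the same kind of martingales.

We also bound the possible gain in refutable budget, comparing the two rules at equal degree, with exact expectations and symmetric similarity. The gain is at most $d+1$ for quadratic templates on $\mathbb R^d$. It is at most $2N$ for templates with $N$ non-constant monomials, and it reaches $\Omega(\sqrt N)$ at every fixed even degree when $\epsilon$ is small. With $k$ inputs, $e^\epsilon-1$ grows by a factor of at most $2k-3$, and linear templates on a polytope attain at least $k-1$.

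## 1 Introduction

*Refutation by expectation mismatch.* A program is $\epsilon$-DP if its output distributions satisfy $\mu_x\le e^\epsilon\mu_{x'}$ for all similar inputs $x\sim x'$. Chatterjee, Goharshady and Žikelić [1] refute this property by finding $x\sim x'$ and $f\ge0$ with
$$\mathbb E_x[f]>e^\epsilon\,\mathbb E_{x'}[f].\tag{1}$$
They bound the two sides by martingales. Their rule is complete when $f$ may be any measurable function. Their tool, SuperDP, searches for a polynomial $f$.

*Limitations of two-input witnesses.* Every violation of DP occurs on a pair of inputs, so considering only pairs appears harmless. A polynomial, however, sees only moments. The moments on each pair may be consistent with privacy even though no single private mechanism has those moments on all inputs. We ask how much refutation power this leaves unused.

*Our contributions.*

1. *A multi-input proof rule* (Section 4). It uses the submartingales of [1]. It is sound, and it is complete relative to approximate moments on finitely many inputs.
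2. *Separations* (Section 5). Quadratic multi-input witnesses can beat two-input polynomial witnesses **of all degrees** by any factor below the number $d$ of outputs. At a fixed even degree $D$ and small $\epsilon$, the factor can be $\Omega(d^{D/2})$.
3. *Limits on improvement* (Section 6). At equal degree, with exact expectations and symmetric similarity, we bound the gain in terms of the output dimension, the template size and the number of inputs. For quadratic templates on $\mathbb R^d$, the worst-case gain lies between $d$ and $d+1$.

## 2 Overview

**Example 1 (Randomized response that leaks an item).** A user holds no item, item 1 or item 2. Holding no item is similar to holding either one. The program answers "do you hold an item?" truthfully with probability $3/4$. It also reports the item, choosing one uniformly if there is none. It encodes "yes, $i$" as $3e_i\in\mathbb R^2$ and "no, $i$" as $-e_i$. The mean outputs on the three inputs are $0$, $2e_1$ and $2e_2$.

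If $f$ is affine and non-negative on the four outputs, then
$$3f(2e_i)-f(0)=2f(3e_i)\ge0,\qquad 3f(0)-f(2e_i)=2f(-e_i)\ge0.$$
So no affine $f$ refutes $(\ln3)$-DP through (1).

Now suppose the program were $(\ln5)$-DP. The probabilities $w_0,w_1,w_2$ of an output $y$ on the three inputs would satisfy $w_0/5\le w_i\le5w_0$. At each of the four outputs, this implies
$$w_1y_1+w_2y_2-w_0\big(3.6+3.8(y_1+y_2)\big)\le0.$$
Summing over outputs gives $2+2-3.6\le0$, which is false. The same three means therefore refute $(\ln5)$-DP.

*Our approach.* We first construct programs whose low-degree moments are consistent with privacy on each pair, but far from consistent jointly. We then add a rarely taken, heavy-tailed branch. It barely changes those moments, and it makes higher degrees useless on pairs. For the upper bounds, we combine the pairwise inequalities into one mechanism with a controlled budget.

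*Novelty and limitations.* Our lower bounds allow the two-input rule arbitrary martingales and invariants. They restrict only $f$ to be polynomial, so they do not contradict the completeness theorems of [1]. Our upper bounds concern exact expectations and do not measure losses caused by imprecise martingales or constraint solving. Large additive gains require many inputs. We have not implemented the rule.

## 3 Preliminaries

We use the program model of [1]. Programs terminate almost surely, have $d$ real outputs, and have finite output moments. The similarity relation is symmetric.

Fix a Borel set $Y\subseteq\mathbb R^d$ containing all outputs, such as $\mathbb R^d$ or the set allowed by the terminal invariant. Let $\mathcal P_D$ be the cone of polynomials of degree at most $D$ that are non-negative on $Y$. Let $N=\binom{d+D}{D}-1$ be the number of non-constant monomials. Throughout, $\epsilon>0$ and $\lambda=e^\epsilon$.

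*Martingales.* A *lower expectation submartingale* (LESM) for $p$ is a state function $L$ that vanishes at termination and for which $L+p$ does not decrease in expectation. Under an optional stopping condition called *OST-soundness*, the initial value of $L+p$ on input $x$ is at most $\mathbb E_x[p]$ [2]. The condition holds if the running time is bounded and $L+p$ is integrable at every step. Upper bounds are symmetric. In particular, every witness of [1] implies (1).

*Straight-line programs.* We call a loop-free program *straight-line* if it uses only polynomial assignments, samples from fixed distributions with finite moments, and branches on coins of constant bias. By backward induction, the expected final value of a polynomial $p$ is then a polynomial in the state at each location. Subtracting $p$ gives a polynomial, OST-sound LESM whose bound is exact.

## 4 A Multi-Input Proof Rule for Differential Privacy Refutation

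For distinct inputs $x_1,\dots,x_k$, let
$$W_\epsilon=\{w\in\mathbb R_{\ge0}^k:\ w_i\le e^\epsilon w_j\text{ whenever }x_i\sim x_j\}.$$

**Definition 1 (Tests and witnesses).** An *$\epsilon$-test of degree $D$* consists of distinct inputs $x_1,\dots,x_k$ and polynomials $p_1,\dots,p_k$ of degree at most $D$ such that:

- **(T1)** $\sum_iw_ip_i(y)\le0$ for all $w\in W_\epsilon$ and $y\in Y$;
- **(T2)** $\sum_i\mathbb E_{x_i}[p_i]>0$.

A *multi-input witness* is a test together with OST-sound LESMs for the $p_i$ whose lower bounds on the inputs $x_i$ have a positive sum.

For fixed inputs and polyhedral $Y$, condition (T1) is a polynomial inequality under linear premises, which is the form of constraint used in [1]. On straight-line programs, every test extends to a witness with polynomial LESMs.

Let $\epsilon_k(D)$ be the supremum of the budgets admitting a test of degree $D$ with at most $k$ inputs, or $0$ if there are none. Put $\epsilon_\infty(D)=\sup_k\epsilon_k(D)$. A test for one budget is also a test for every smaller budget.

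**Theorem 1 (Soundness and relative completeness, Proof in Appendix A).**

1. If an $\epsilon$-test exists, the program is not $\epsilon$-DP.
2. Suppose no $\epsilon$-test of degree $D$ exists on $x_1,\dots,x_k$. Then there are $\epsilon$-DP mechanisms on these inputs, with outputs in $Y$, whose moments up to degree $D$ are arbitrarily close to those of the program.
3. An $\epsilon$-test of degree $D$ with at most two inputs exists if and only if (1) holds for some $x\sim x'$ and $f\in\mathcal P_D$.

Thus $\epsilon_2(D)$ is the limit of the rule of [1] with degree-$D$ output functions and exact expectations. Likewise, $\epsilon_\infty(D)$ is the limit of all sound methods that see only $Y$, the similarity relation, and approximate moments up to degree $D$ on finitely many inputs.

## 5 Separations from Two-Input Witnesses

The following lemma turns a lower bound at one degree into a lower bound at all degrees. Given $D$ and $R>1$, the *masked* version of a program behaves as follows. With probability $\eta=R^{-D-1/2}$ it outputs $R(Z_1^3,\dots,Z_d^3)$, where the $Z_i$ are independent standard Gaussians. Otherwise it runs the original program. For masked programs, $Y=\mathbb R^d$.

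**Lemma 2 (Masking, Proof in Appendix B).** Let a compact set $B$ contain all outputs of a program. Suppose $\mathbb E_x[f]\le\lambda\mathbb E_{x'}[f]$ for all $x\sim x'$ and all polynomials $f$ of degree at most $D$ that are non-negative on $B$.

Then, for all large $R$, the masked program satisfies the same inequality for every polynomial that is non-negative on $\mathbb R^d$. Its moments up to degree $D$ converge to the original ones as $R\to\infty$.

Our main example is the masked program below. All variables other than the inputs start at zero.

```
Input:  u in R^d with |u| = 1;  a, b with ab = 1 and 1 <= a <= A
Sim:    a^2 <= λ a'^2,  a'^2 <= λ a^2,  (a-1)(a'-1)|u-u'|^2 <= 0
  if prob(η):
      z := normal(0, I_d);      out := R * (z_1^3, ..., z_d^3)
  else:
      g := uniform({-1,1}^d);   out := b*g + (a-b)*<u,g>*u
Output: out
```

**Theorem 3 (Quadratic witnesses against all degrees, Proof in Appendix C).** Let $d\ge2$ and $0<\epsilon'<d\epsilon$. For suitable $A$ and $R$, with $\eta=R^{-5/2}$, this program has the following properties.

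1. It is not DP for any finite budget.
2. No non-negative polynomial satisfies (1). Hence $\epsilon_2(D)\le\epsilon$ for every $D$.
3. It has a multi-input witness for $\epsilon'$ with quadratic $p_i$ and polynomial LESMs of degree at most 8.

Higher-degree tests give larger separations. Write $N_j=\binom{d+j-1}{j}$ for the dimension of the space of forms of degree $j$.

**Theorem 4 (Every even degree, Proof in Appendix D).** Let $d\ge2$, $D=2r\ge2$ and $0<L<N_D/N_r$. For every sufficiently small $\epsilon$, some straight-line program with $Y=\mathbb R^d$ satisfies
$$\epsilon_\infty(D)\ge L\epsilon\qquad\text{and}\qquad\epsilon_2(D')\le\epsilon\ \text{ for every }D'.$$

For fixed $D$, we have $N_D/N_r=\Theta(d^{D/2})=\Theta(\sqrt N)$. We make no claim about the size of this program. The last example generalizes Example 1 and needs few inputs.

**Theorem 5 (Few inputs, Proof in Appendix E).** For all $k\ge2$ and $\epsilon>0$, there is a straight-line program with $k$ inputs, $k-1$ outputs and a polytope $Y$ such that
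$$\epsilon_2(1)=\epsilon,\qquad\sinh\epsilon_k(1)\ge(k-1)\sinh\epsilon.$$

## 6 Limits on Further Improvement

**Theorem 6 (Upper bounds, Proof in Appendix F).** Every program as in Section 3 satisfies the following, for all $D\ge1$ and $k\ge2$.

1. If $Y=\mathbb R^d$, then $\epsilon_\infty(2)\le(d+1)\,\epsilon_2(2)$.
2. $\epsilon_\infty(D)\le2N\,\epsilon_2(D)$.
3. $\epsilon_k(D)\le\epsilon_2(D)+\ln(k-1)$.
4. $e^{\epsilon_k(D)}-1\le(2k-3)\big(e^{\epsilon_2(D)}-1\big)$.

*Tightness in the template.* The worst-case value of $\epsilon_\infty(D)/\epsilon_2(D)$ is bounded as follows.

| Templates | Lower bound | Upper bound |
|---|---|---|
| $D=1$, $Y$ a polytope | $N$ (Theorem 5, $\epsilon\to0$) | $2N$ |
| $D=2$, $Y=\mathbb R^d$ | $d$ (Theorem 3) | $d+1$ |
| fixed even $D$, $Y=\mathbb R^d$ | $\Omega(\sqrt N)$ (Theorem 4) | $2N$ |

*Tightness in the number of inputs.* If $\sinh\epsilon'=(k-1)\sinh\epsilon$, then
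$$\frac{e^{\epsilon'}-1}{e^\epsilon-1}=(k-1)\,\frac{1+e^{-\epsilon}}{1+e^{-\epsilon'}}.$$
By Theorem 5, the factor $2k-3$ is therefore within a factor 2 of optimal for every $k$ and $\epsilon$. It is asymptotically optimal when $\epsilon\to0$ and $k\epsilon\to\infty$. Part 3 is tight up to an additive $o(1)$ as $\epsilon\to\infty$. It also shows that every polynomial witness for $\epsilon'$ in Theorem 3 needs more than $e^{\epsilon'-\epsilon}$ inputs.

## 7 Related Work

*Refutation methods.* The two-input rule is from [1], and LESMs are from [2]. Other tools, including StatDP [3] and CheckDP [4], also report one pair of inputs. The algorithm of [1] is semi-complete on the condition, among others, that a polynomial witness exists. Theorem 3 shows that this condition can fail even when means and covariances prove the violation.

*Privacy against restricted tests.* Mironov et al. [5] distinguish passing pairwise tests from being indistinguishable from a private mechanism, for computationally bounded tests. Our $\epsilon_2$ and $\epsilon_\infty$ are analogues for polynomial tests.

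The closest quantitative work we know is by Yoshida [6], on quantum local privacy, where all $k$ inputs are similar. He shows that classical simulation is possible with $e^{\epsilon'}-1=(k-1)(e^\epsilon-1)$, and that some loss is necessary for $k\ge3$. Parts 3 and 4 of Theorem 6 extend his matrix-inversion idea to arbitrary similarity graphs. Theorem 5 shows that his formula fails in our setting.

*Techniques.* The test in Theorem 3 is a packing argument in the style of Hardt and Talwar [7]. The integration by parts in Theorem 4 resembles score attacks [8], and the bound on non-negative forms used there is known [9]. Lemma 2 builds on the classical estimate behind Krein's criterion for moment indeterminacy [10], which applies to the cube of a Gaussian [11]. Student's $t$ noise was used for privacy in [12]. Part 2 of Theorem 6 uses Wachspress coordinates [13] in their polar-dual form [14]. The fixed-point step in part 4 is the standard one from equilibrium theory.

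## 8 Conclusion

Adding inputs to a polynomial witness can achieve what raising its degree cannot. For quadratic templates on $\mathbb R^d$ and exact expectations, the largest possible gain lies between $d$ and $d+1$. Two questions remain open: the exponent between $\sqrt N$ and $N$ for even $D\ge4$, and whether the formula of Theorem 5 is the exact worst case for $k$ inputs.

## Appendix A. Proof of Theorem 1

*Part 1.* Let $w_i(y)$ be the density of $\mu_{x_i}$ with respect to $\sum_j\mu_{x_j}$. If the program is $\epsilon$-DP, then $w(y)\in W_\epsilon$ almost everywhere. Integrating (T1) contradicts (T2).

*Part 2.* Let $\phi(y)$ be the vector of monomials of degree at most $D$. Let $C$ be the convex cone generated by the tuples $(w_i\phi(y))_{i\le k}$ with $w\in W_\epsilon$ and $y\in Y$. A linear functional that is non-positive on $C$ and positive at $(\mathbb E_{x_i}[\phi])_i$ is a test. By separation, this tuple lies in the closure of $C$.

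Hence the moments are limits of moments of finitely supported measures $\nu_i$ on $Y$ that satisfy the DP inequalities. Their masses tend to 1. Fix $y_0\in Y$ and $\theta\in(0,1)$. Replace $\nu_i$ by $(1-\theta)\nu_i$ and put the missing mass at $y_0$. The added masses all tend to $\theta$, so eventually they also satisfy the DP inequalities. Finally, let $\theta\to0$.

*Part 3.* If (1) holds, then $(f,-\lambda f)$ is a test. Conversely, a test with at most two inputs must use two similar inputs, since otherwise (T1) forces every $p_i\le0$ on $Y$. By (T1), both $f_1=-\lambda p_1-p_2$ and $f_2=-p_1-\lambda p_2$ lie in $\mathcal P_D$. Moreover,
$$(\lambda^2-1)\big(\mathbb E_{x_1}[p_1]+\mathbb E_{x_2}[p_2]\big)=\big(\mathbb E_{x_1}[f_2]-\lambda\mathbb E_{x_2}[f_2]\big)+\big(\mathbb E_{x_2}[f_1]-\lambda\mathbb E_{x_1}[f_1]\big).$$
One of the two terms on the right is positive. ∎

## Appendix B. Proof of Lemma 2

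*Step 1: An evaluation bound independent of the degree.* The cube $T$ of a standard Gaussian has density
$$\varrho(t)=(3\sqrt{2\pi})^{-1}|t|^{-2/3}e^{-|t|^{2/3}/2}.$$
We claim that there is an absolute constant $C$ such that every complex polynomial $q$ satisfies
$$|q(z)|\le C\,\mathbb E|q(T)|\qquad(|z|\le1).\tag{2}$$

Assume $q\ne0$. For non-real $z$, let $P_z(t)=|\operatorname{Im}z|/(\pi|t-z|^2)$ be the Poisson kernel. For every $a\in\mathbb C$,
$$\int P_z(t)\ln|t-a|\,dt=\ln\max(|z-a|,|z-\bar a|).$$
Factoring $q$ gives $\ln|q(z)|\le\int P_z\ln|q|$. Jensen's inequality, applied to $|q|\varrho/P_z$, then gives
$$\ln|q(z)|\le\ln\mathbb E|q(T)|+\int P_z\ln P_z+\int P_z\ln(1/\varrho).$$
The middle term is at most $-\ln|\operatorname{Im}z|$. The last term is bounded above uniformly on $|z|=2$. Indeed, $\ln(1/\varrho(t))$ is at most a constant times $1+|t|^{2/3}$, and the Cauchy distribution has a finite moment of order $2/3$.

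On $|z|=2$ we have $|z^2-4|=4|\operatorname{Im}z|$. Thus $|(z^2-4)q(z)|$ is at most a constant times $\mathbb E|q(T)|$ on that circle. The maximum modulus principle proves (2).

*Step 2: High-degree terms are small.* Let $f\ge0$ be a polynomial on $\mathbb R^d$, and put $H=\mathbb E[f(RZ_1^3,\dots,RZ_d^3)]$. Applying (2) in each coordinate gives $|f(Rz)|\le C^dH$ on the unit polydisc.

Choose $b$ with $B\subseteq[-b,b]^d$. By Cauchy's estimate, the homogeneous part of $f$ of degree $j$ has absolute value at most $C^dH(b/R)^j$ on $B$. For $R\ge2b$, the truncation of $f$ to degree $D$ therefore satisfies
$$|f-f_{\le D}|\le\delta H\ \text{ on }B,\qquad\text{where }\delta=2C^d(b/R)^{D+1}.$$

*Step 3: The mask absorbs the error.* On $B$ we have $0\le f\le f_{\le D}+\delta H\le f+2\delta H$. Applying the hypothesis to $f_{\le D}+\delta H$ gives
$$\mathbb E_x[f]\le\lambda\mathbb E_{x'}[f]+2\lambda\delta H.$$
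The masked expectation is $\tilde{\mathbb E}_x[f]=(1-\eta)\mathbb E_x[f]+\eta H$. Hence
$$\lambda\tilde{\mathbb E}_{x'}[f]-\tilde{\mathbb E}_x[f]\ge\big((\lambda-1)\eta-2\lambda\delta\big)H.$$
Since $\delta/\eta\to0$, this is non-negative for all large $R$, uniformly in $f$. The moments up to degree $D$ converge because $\eta R^D\to0$. ∎

## Appendix C. Proof of Theorem 3

Set $A^2=e^{\epsilon J}$ for an integer $J\ge1$ chosen below. We first study the unmasked program. Its output has mean zero and covariance
$$\Sigma=a^2uu^\top+a^{-2}(I-uu^\top).$$

*Pairs.* Similar inputs have $u=u'$, unless one of them has $a=1$. In that case its covariance is $I$ whatever its direction. So $\Sigma\preceq\lambda\Sigma'$ for all similar inputs. Put $\Gamma=\big((\lambda\Sigma'-\Sigma)/(\lambda-1)\big)^{1/2}$. Every quadratic $f$ satisfies
$$\lambda\mathbb E_{x'}[f]-\mathbb E_x[f]=(\lambda-1)\,\mathbb E[f(\Gamma g)].$$
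Since $a\le A$, one closed ball $B$ contains all outputs and all vectors $\Gamma g$. The hypothesis of Lemma 2 therefore holds with $D=2$.

*The test.* Let $\theta=\sqrt{2d}/A^2$. Choose a maximal family of unit vectors $u_1,\dots,u_n$ whose lines make pairwise angles at least $2\theta$. The double caps of radius $2\theta$ around them cover the sphere. Thus $n\ge c_dA^{2(d-1)}$ for some $c_d>0$ depending only on $d$.

Use the input $x_0=(u_1,1,1)$ and the inputs
$$x_{l,j}=(u_l,\lambda^{j/2},\lambda^{-j/2}),\qquad1\le l\le n,\quad1\le j\le J.$$
For each $l$, these form a path of length $J$ from $x_0$ to $x_{l,J}$. Set
$$p_0(y)=-e^{\epsilon'J}|y|^2,\qquad p_{l,J}(y)=\langle u_l,y\rangle^2-\theta^{-2}\big|y-\langle u_l,y\rangle u_l\big|^2,$$
and let all other polynomials be zero.

If $p_{l,J}(y)>0$, then $y$ makes an angle less than $\theta$ with the line of $u_l$. So at most one $p_{l,J}(y)$ is positive, and it is at most $|y|^2$. Every $w\in W_{\epsilon'}$ has $w_{l,J}\le e^{\epsilon'J}w_0$. This proves (T1) on all of $\mathbb R^d$.

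Next, $\mathbb E_{x_{l,J}}[p_{l,J}]=A^2-\frac{d-1}{2d}A^2\ge A^2/2$. The sum in (T2) is therefore at least
$$\tfrac12c_d\,e^{d\epsilon J}-d\,e^{\epsilon'J}.$$
Since $\epsilon'<d\epsilon$, we can fix $J$ so that this is positive.

*Masking.* For large $R$, Lemma 2 gives part 2 and preserves (T2). The program is straight-line and its outputs have degree at most 4 in the variables. The exact LESMs thus have degree at most 8, which gives part 3.

For part 1, take the similar inputs $(e_1,1,1)$ and $(e_1,\lambda^{1/2},\lambda^{-1/2})$. The event $|y_1|=1$ has probability $1-\eta$ on the first and $0$ on the second. ∎

## Appendix D. Proof of Theorem 4

Let $V$ be the space of forms of degree $D$, and let $n=N_D$. Let $P\subset V$ be the cone of non-negative forms, and put $Q(y)=|y|^D$. Let $\sigma\in V^*$ denote averaging over the unit sphere $S$, and let $\mathrm{ev}_y\in V^*$ denote evaluation at $y$. Give $V^*$ the norm
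$$\|h\|=\max\{|h(f)|:f\in P,\ \sigma(f)=1\}.$$

*Step 1: $\|\mathrm{ev}_y\|\le N_r$ for $y\in S$.* Average $f\in P$ over the orthogonal maps that fix $y$. This preserves $f(y)$ and $\sigma(f)$. The result is a binary form in $s=\langle y,\cdot\rangle^2$ and $t=|\cdot|^2-s$ that is non-negative for $s,t\ge0$.

Such a form is a product of squares, positive definite quadratics, and linear forms with non-negative coefficients. Since $s$ and $t$ are sums of squares, the averaged $f$ is a sum of squares of forms $q$ of degree $r$.

The squares of an $L^2(\sigma)$-orthonormal basis of the degree-$r$ forms sum to $N_r$ on $S$, by rotation invariance. Cauchy–Schwarz gives $q(y)^2\le N_r\,\sigma(q^2)$, and the claim follows.

*Step 2: The program.* Choose $\rho\in(0,1/4)$ and $K$ with
$$\frac{LN_r}{1-3\rho}<K<\frac n{1+\rho}.$$
Identify $V^*$ with $\mathbb R^n$. The inputs are the points $h\in\epsilon^2\mathbb Z^n$ with $\|h\|\le2\rho$. Declare $h\sim h'$ if $\|h-h'\|\le(1-2\rho)\epsilon$.

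The functional $\sigma+h$ is non-negative on $P$. The cone generated by the compact set $\{\mathrm{ev}_y:y\in S\}$ is closed, because $\mathrm{ev}_y(Q)=1$. By separation, $\sigma+h$ is therefore integration against a finitely supported measure $\nu_h$ on $S$. We may take $\nu_h$ symmetric under $y\mapsto-y$. Its mass is $1+h(Q)$.

On input $h$, the program outputs a sample from $\frac12\nu_h$, with the remaining mass placed at the origin. For a straight-line implementation, encode the input as a one-hot vector $x$, draw a sample $y_h$ for every $h$, and output $\sum_hx_hy_h$.

Let $f$ have degree at most $D$ and be non-negative on $B=S\cup\{0\}$. Let $\tilde f\in P$ agree on $S$ with the even part of $f$. Then
$$\mathbb E_h[f]=\tfrac12(\sigma+h)(\tilde f)+\tfrac12(1-h(Q))f(0).$$
Consequently $|\mathbb E_h[f]-\mathbb E_{h'}[f]|\le\|h-h'\|\,\mathbb E_0[f]$, and in particular $\mathbb E_{h'}[f]\ge(1-2\rho)\mathbb E_0[f]$. Similar inputs thus satisfy $\mathbb E_h[f]\le(1+\epsilon)\mathbb E_{h'}[f]$, so Lemma 2 applies.

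*Step 3: The test and (T2).* Fix a smooth $\beta\ge0$ on $V^*$ with integral 1, supported in $\|h\|\le\rho$. Write $\beta'(h)[v]$ for its derivative in direction $v$. Define the forms
$$p_h(y)=-\beta'(h)[\mathrm{ev}_y]-K\beta(h)Q(y).$$
We have $2\mathbb E_h[p_h]=-\beta'(h)[\sigma+h]-K\beta(h)(1+h(Q))$. The field $h\mapsto\sigma+h$ has divergence $n$. Riemann summation and integration by parts give
$$\lim_{\epsilon\to0}2\epsilon^{2n}\sum_h\mathbb E_h[p_h]=n-K\int\beta(h)(1+h(Q))\,dh\ge n-K(1+\rho)>0.$$

*Step 4: (T1).* Implied constants below are independent of $\epsilon$, $h$, $y$ and $w$. Let $w\in W_{L\epsilon}$ be non-zero. Every input is joined to $0$ by $O(1/\epsilon)$ similarity steps: cut the segment into $\lceil8\rho/\epsilon\rceil$ equal parts and round the interior points to the lattice. Hence $\max w/\min w=O(1)$. The average of $\beta$ over the inputs has a positive limit, so
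$$\sum_hw_h=O(M),\qquad\text{where }M=\sum_h\beta(h)w_h.$$

By homogeneity, it suffices to consider $y\in S$. Put $\tau=(1-3\rho)\epsilon/N_r$ and choose a lattice vector $v=\tau\,\mathrm{ev}_y+O(\epsilon^2)$. By Step 1, $\|v\|\le(1-2\rho)\epsilon$ for small $\epsilon$. Thus $h-v$ is an input similar to $h$ whenever $\beta(h)\ne0$. It follows that
$$\sum_hw_h\big(\beta(h)-\beta(h+v)\big)=\sum_h\beta(h)(w_h-w_{h-v})\le L\epsilon M.$$
Taylor's theorem gives $\beta(h)-\beta(h+v)=-\tau\beta'(h)[\mathrm{ev}_y]+O(\epsilon^2)$. Therefore
$$\tau\sum_hw_hp_h(y)\le\big(L\epsilon-K\tau+O(\epsilon^2)\big)M.$$
By the choice of $K$, this is negative for small $\epsilon$.

We have obtained an $L\epsilon$-test valid on $\mathbb R^d$. Masking with large $R$ preserves it and ensures $\epsilon_2(D')\le\epsilon$ for every $D'$. ∎

## Appendix E. Proof of Theorem 5

Let $n=k-1$. The inputs are $0,e_1,\dots,e_n\in\mathbb R^n$, and the only similar pairs of distinct inputs are $\{0,e_i\}$. On input $x$, sample $v$ uniformly from $\{e_1,\dots,e_n\}$ and $c$ from $\mathrm{Bernoulli}(\lambda/(\lambda+1))$. With $s=\sum_ix_i$ and $b=cs+(1-c)(1-s)$, output
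$$\big((\lambda+1)b-1\big)\big(x+(1-s)v\big).$$
Let $Y$ be the convex hull of the possible outputs $\lambda e_i$ and $-e_i$. The mean output is $(\lambda-1)x$. For $f\in\mathcal P_1$,
$$\lambda\mathbb E_{e_i}[f]-\mathbb E_0[f]=(\lambda-1)f(\lambda e_i)\ge0,\qquad\lambda\mathbb E_0[f]-\mathbb E_{e_i}[f]=(\lambda-1)f(-e_i)\ge0.$$
The function $f=1+y_1$ attains the ratio $\lambda$. Hence $\epsilon_2(1)=\epsilon$.

Given $\epsilon'>0$, take $p_i=y_i$ for $i\ge1$ and $p_0=-c_0-c_1\sum_jy_j$, where
$$c_0+\lambda c_1=\lambda e^{\epsilon'},\qquad c_0-c_1=-e^{-\epsilon'}.$$
The sum in (T1) equals $\lambda(w_i-e^{\epsilon'}w_0)$ at $\lambda e_i$, and $e^{-\epsilon'}w_0-w_i$ at $-e_i$. Both values are non-positive for $w\in W_{\epsilon'}$. The sum is affine in $y$, so (T1) holds on $Y$.

The sum in (T2) is
$$n(\lambda-1)-c_0=\frac{2\lambda}{\lambda+1}\big(n\sinh\epsilon-\sinh\epsilon'\big).$$
It is positive whenever $\sinh\epsilon'<n\sinh\epsilon$. ∎

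## Appendix F. Proof of Theorem 6

Assume $\epsilon_2(D)<\infty$. Fix $\epsilon>\epsilon_2(D)$ and distinct inputs $x_1,\dots,x_k$. We prove each bound with $\epsilon$ in place of $\epsilon_2(D)$, and then let $\epsilon$ decrease.

Let $m_i$ be the functional $p\mapsto\mathbb E_{x_i}[p]$ on polynomials of degree at most $D$. Call a functional *positive* if it is non-negative on $\mathcal P_D$. By Theorem 1, $\lambda m_j-m_i$ is positive whenever $x_i\sim x_j$.

For parts 2–4, we construct a decomposition
$$m_i=\sum_jw_i^ja_j\qquad\text{with each }a_j\text{ positive and each }w^j\in W_{\epsilon'}.\tag{3}$$
This excludes $\epsilon'$-tests, since (T1) then gives $\sum_im_i(p_i)=\sum_ja_j\big(\sum_iw_i^jp_i\big)\le0$.

### Part 1

Write $z=(1,y)$ and $M_i=\mathbb E_{x_i}[zz^\top]$. Squares of affine functions show that $M_i\preceq\lambda M_j$ for similar inputs. Replace every $M_i$ by $(1-\theta)M_i+\theta I$, where $0<\theta<1$. This preserves these inequalities and makes the matrices positive definite.

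For a positive definite $M$ with top-left entry 1, define
$$t_M(y)=c\,(\det M)^{-1/2}\,(z^\top M^{-1}z)^{-(d+3)/2},$$
where $c$ normalizes $t_I$. The density $t_I$ is the law of a standard Gaussian vector divided by an independent $\sqrt{\chi_3^2}$. It has mean zero and covariance $I$.

If $M$ encodes mean $m$ and covariance $\Sigma$, then $\det M=\det\Sigma$ and $z^\top M^{-1}z=1+(y-m)^\top\Sigma^{-1}(y-m)$. Thus $t_M$ is a probability density with moment matrix $M$.

Let $M,M'$ belong to similar inputs. The eigenvalues $\kappa_0\ge\dots\ge\kappa_d$ of $M'^{-1}M$ lie in $[\lambda^{-1},\lambda]$, and $M'^{-1}\preceq\kappa_0M^{-1}$. Therefore
$$\frac{t_M(y)}{t_{M'}(y)}\le\kappa_0^{(d+3)/2}\prod_{l=0}^d\kappa_l^{-1/2}=\kappa_0^{(d+2)/2}\prod_{l=1}^d\kappa_l^{-1/2}\le\lambda^{d+1}.$$
So $(t_{M_i}(y))_i\in W_{(d+1)\epsilon}$ for every $y$. Integrating (T1) and letting $\theta\to0$ contradicts (T2).

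### Part 2

We may treat each connected component of the similarity graph separately. Let $K$ be the convex hull of the $m_i$ and of the points $(\lambda m_j-m_i)/(\lambda-1)$ for $x_i\sim x_j$. All points of $K$ are positive and take the value 1 on the constant polynomial. Hence $r=\dim K\le N$. The case $r=0$ is trivial. Otherwise, identify the affine hull of $K$ with $\mathbb R^r$.

Every affine function $g\ge0$ on $K$ satisfies
$$g(m_i)\le\lambda g(m_j)\qquad(x_i\sim x_j).\tag{4}$$
If such a $g$ vanishes at one $m_j$, it vanishes at all of them, and hence on $K$. So every $m_i$ is an interior point of $K$.

For an interior point $z$, consider the polar polytope $(K-z)^\circ$. It has one facet $F_v$ for each vertex $v$ of $K$. This facet has outer normal $v-z$ and lies at distance $1/|v-z|$ from the origin. Let
$$\omega_v(z)=\frac{\operatorname{vol}_{r-1}(F_v)}{r\,|v-z|}$$
be the volume of the pyramid over $F_v$ with apex at the origin. The unit facet normals of a polytope, weighted by area, sum to zero. Hence $\sum_v\omega_v(z)(v-z)=0$.

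The pyramid equals $\{\xi\in C_v:\langle\xi,v-z\rangle\le1\}$, where $C_v$ is the normal cone of $K$ at $v$. In polar coordinates,
$$\omega_v(z)=\frac1r\int_{C_v\cap S^{r-1}}\langle\xi,v-z\rangle^{-r}\,d\xi.$$
For $\xi\in C_v$, the function $z\mapsto\langle\xi,v-z\rangle$ is affine and non-negative on $K$. By (4), each $\omega_v$ changes by a factor of at most $\lambda^r$ between similar inputs, and so does their sum. Thus (3) holds with
$$a_v=v,\qquad w_i^v=\frac{\omega_v(m_i)}{\sum_{v'}\omega_{v'}(m_i)},\qquad\epsilon'=2r\epsilon.$$

### Part 3

Let $C$ be the adjacency matrix of the similarity graph, without loops. Put $A=\lambda(k-1)I-C$. The Neumann series shows that $G=A^{-1}$ is entrywise non-negative.

Each $a_j=\sum_iA_{ji}m_i$ is positive, because $x_j$ has at most $k-1$ neighbours. Also $m_i=\sum_jG_{ij}a_j$. From $AG=I$ we get $\lambda(k-1)G_{uj}\ge G_{vj}$ on every edge $uv$. So the columns of $G$ give (3) with $e^{\epsilon'}=\lambda(k-1)$.

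### Part 4

We weight the edges. Assume there is at least one edge, since otherwise no test exists. For a probability vector $c$ on the edges, let $C$ be the symmetric weighted adjacency matrix. For $\theta>0$, set
$$S=\operatorname{diag}\Big(\theta+\sum_vC_{uv}\Big),\qquad A=\lambda S-C,\qquad G=A^{-1}.$$
The matrix $G$ is symmetric, entrywise non-negative and continuous in $c$, with positive diagonal. As before, $a_j=\sum_iA_{ji}m_i$ is positive and $m_i=\sum_jG_{ij}a_j$. It remains to choose $c$ so that the columns of $G$ vary little across edges.

*Step 1: A minimum principle.* If $h_v\ge0$ and $(Ah)_u\ge0$ for all $u\ne v$, then $h\ge0$. Indeed, at a negative minimum $u$ we would have $(Ah)_u<0$.

Applying this to $G_{\cdot j}-(G_{vj}/G_{vv})G_{\cdot v}$ gives
$$G_{uj}\ge G_{uv}G_{vj}/G_{vv}.\tag{5}$$
Applying it to $G_{vv}\mathbf 1-G_{\cdot v}$ gives $G_{lv}\le G_{vv}$ for all $l$. For $u\ne v$, the identity $\lambda S_{uu}G_{uv}=\sum_lC_{ul}G_{lv}$ then yields
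$$\lambda G_{uv}\le G_{vv}.\tag{6}$$

*Step 2: An average over edges.* Put $n=k-1$ and $b_0=1+n(\lambda-1)$, and fix $b>b_0$. The eigenvalues $\rho_1\ge\dots\ge\rho_k$ of $S^{-1/2}CS^{-1/2}$ lie in $[-1,1]$ and sum to zero. Moreover,
$$\rho_1\ge\frac{\mathbf 1^\top C\mathbf 1}{\mathbf 1^\top S\mathbf 1}=\frac2{2+k\theta}.$$
By convexity,
$$X:=\operatorname{tr}(SG)=\sum_l\frac1{\lambda-\rho_l}\ge\frac1{\lambda-\rho_1}+\frac n{\lambda+\rho_1/n}.$$
As $\theta\to0$, the right side tends to $k/(\lambda-1/b_0)$, uniformly in $c$. Fix $\theta$ so small that $X\ge k/(\lambda-1/b)$ for every $c$. Since $\operatorname{tr}(CG)=\lambda X-k$, this says $X\le b\operatorname{tr}(CG)$.

For an edge $e=uv$, define $Z_e(c)=2bG_{uv}-G_{uu}-G_{vv}$. We obtain
$$\sum_ec_eZ_e(c)\ge b\operatorname{tr}(CG)-X\ge0\qquad\text{for every }c.\tag{7}$$

*Step 3: From the average to every edge.* Write $Z_e^-=\max(-Z_e,0)$. By Brouwer's theorem, the map
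$$c\longmapsto\frac{c+Z^-(c)}{1+\sum_eZ_e^-(c)}$$
has a fixed point. There, $Z_e^-=c_e\sum_{e'}Z_{e'}^-$ for every $e$. If the sum were positive, every edge with $c_e>0$ would have $Z_e<0$, contradicting (7). So $Z_e\ge0$ on all edges.

By (6) with $u$ and $v$ exchanged, every edge $uv$ now satisfies
$$G_{vv}\le2bG_{uv}-G_{uu}\le(2b-\lambda)G_{uv}.$$
By (5), $G_{vj}\le(2b-\lambda)G_{uj}$ for every $j$. Thus (3) holds with $e^{\epsilon'}=2b-\lambda$. Letting $b\downarrow b_0$ completes the proof, since
$$2b_0-\lambda=1+(2k-3)(\lambda-1).\qquad∎$$
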